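\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}

\title{Coded Matrix Multiplication with Recovery Threshold Below $2m-1$ for Growing $m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If every worker stores a $1/m$ fraction of each of two $N\times N$ matrices, MatDot codes recover the product from any $2m-1$ workers, which is optimal among linear codes. We lower this threshold when $m$ grows with $N$. Recovery remains exact, and encoding and decoding remain negligible next to the work of one worker. Our ``PatchDot'' codes tolerate $s$ stragglers with threshold $2m-1-2t$ whenever $st=o(m)$ and $m^2=o(N)$, at about twice the download of MatDot codes. A variant allows any number of stragglers, with $t$ a positive power of $m$, if $N$ is large enough and all nodes apply the same subcubic algorithm to square blocks. We also prove two converses for all schemes built from field operations. The first shows that, with at most $2m$ workers, the amount of data that the PatchDot decoder processes nonlinearly is optimal in order. The second shows that, for fixed $m$, tolerating a straggler with threshold below $2m-1$ forces the encoder and decoder to perform a constant fraction of the multiplications needed for the whole product.
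\end{abstract}

\section{Introduction}
A distributed computation that waits for all of its workers runs at the speed of the slowest one. Coded computation adds redundancy to the tasks so that slow or failed workers, called stragglers, can be ignored~\cite{abft,lee}. The usual figure of merit is the \emph{recovery threshold}, the number of replies that always suffices to finish.

We study the matrix multiplication problem of Dutta, Fahim, Haddadpour, Jeong, Cadambe and Grover~\cite{matdot}. Each of $P$ workers stores a $1/m$ fraction of each input. The nodes that encode and decode must do negligible work compared with a worker. Polynomial codes~\cite{poly} have threshold $m^2$ in this setting, and the main theorem of~\cite{matdot} is that MatDot codes have threshold $2m-1$. Yu, Maddah-Ali and Avestimehr~\cite{entangled} proved that $2m-1$ is optimal for linear codes; see~\cite{makkonen} for a secure analogue. Their bound for nonlinear codes is only $m$.

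Lower thresholds are known when a symbol may carry extra numerical precision. This covers bounded integer entries~\cite{tang} and approximate recovery over the reals~\cite{approx}, where the precision needed grows by a factor of $m$~\cite{precision}. We know of no earlier exact code over general fields that meets the constraints of~\cite{matdot}, tolerates a straggler, and has threshold below $2m-1$.

This paper makes the following contributions.
\begin{itemize}
\item In Section~\ref{sec:patch} we construct PatchDot codes. They have threshold $2m-1-2t$, tolerate $s$ stragglers, and meet the constraints of~\cite{matdot} when $st=o(m)$ and $m^2=o(N)$. For example, with $2m$ workers MatDot codes tolerate one straggler, and PatchDot codes tolerate any $o(\sqrt m)$ stragglers. The download is about doubled.
\item In Section~\ref{sec:corner} we remove the limit on $s$ in systems whose nodes all multiply square blocks with an algorithm of exponent $\tau\in(2,3)$. For large enough $N$, every $t=o(m^{(3-\tau)/(\tau-1)})$ is then achievable.
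\item In Section~\ref{sec:limits} we prove converses for algebraic schemes, which may be nonlinear at every node. For $P\le 2m$ they give the order of the least amount of data that the encoder and decoder must process nonlinearly. They also show that, in terms of nonscalar multiplications, no gain is possible for fixed $m$.
\end{itemize}
Our gains are $o(m)$, so the leading term $2m$ is unchanged.

The constructions combine familiar ingredients. A footnote in~\cite{matdot} observes that storage in a maximum distance separable (MDS) code gives threshold $m$ if the decoder performs the entire product. Protecting uncoded blocks by checksums goes back to~\cite{abft}. Workers hold both coded and uncoded blocks in~\cite{c3les}, and several coded layers in~\cite{hier}, in order to exploit partial work. The converses use Strassen's expansion to second order~\cite{divisions}. They also use an approximate form of the Harder--Narasimhan filtration~\cite{hn}, applied to pairs of vanishing subspaces of the kind studied in~\cite{hh}.

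\section{System model and problem statement}\label{sec:model}
\subsection{System model}
We use the system of~\cite{matdot}. A \emph{master node} encodes the inputs and sends one message to each of $P$ \emph{workers}. Each worker computes on its message and, unless it straggles, sends one reply to a \emph{fusion node}. In our constructions the fusion node sees nothing but these replies.

\begin{definition}[Recovery threshold]
A scheme achieves recovery threshold $k\ge1$ if, for all inputs, the fusion node computes the exact output from the replies of any $k$ workers. It then tolerates $s=P-k$ stragglers.
\end{definition}

\subsection{Problem statement}\label{sec:problem}
The inputs are $\bA,\bB\in\F^{N\times N}$, where $|\F|>P$, and the output is $\bA\bB$. We assume that $m$ divides $N$ and put $w=N/m$. We write $\langle a,b,c\rangle$ for the product of an $a\times b$ matrix and a $b\times c$ matrix, and $[n]$ for $\{1,\dots,n\}$. There are two constraints.
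\begin{enumerate}
\item[(S)] Each worker receives at most $N^2/m$ symbols derived from $\bA$ and at most $N^2/m$ derived from $\bB$.
\item[(C)] As $N\to\infty$, the operation counts of the master and fusion nodes are negligible compared with that of a worker.
\end{enumerate}
As in the complexity analyses of~\cite{matdot}, $m$ and $P$ may grow with $N$.

Constraint (C) would be empty if workers could be given useless work, or if only the fusion node could use fast multiplication. We therefore read it strictly. All nodes use the same multiplication algorithm, and the benchmark is the cost of $\langle N,w,N\rangle$, which is the task of a MatDot worker.

A \emph{square-block algorithm of exponent $\tau\in(2,3]$} cuts $\langle a,b,c\rangle$ into square products of side $d=\min\{a,b,c\}$ and spends $\Theta(d^\tau)$ operations on each. Its total cost is $\Theta(abc\,d^{\tau-3})$. Straightforward multiplication has $\tau=3$, and Strassen's algorithm~\cite{strassen} has $\tau=\log_27$.

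\section{PatchDot Codes}\label{sec:patch}
\subsection{Motivating examples and summary of previous results}
We compare three strategies for $m=4$.

\begin{example}[MatDot codes~\cite{matdot}, $k=7$]
Cut $\bA$ into column-blocks $\bA_0,\dots,\bA_3$ and $\bB$ into row-blocks $\bB_0,\dots,\bB_3$. Each worker multiplies the values of $\sum_i\bA_ix^i$ and $\sum_i\bB_ix^{3-i}$ at its own point. The product polynomial has degree $6$, and its coefficient of $x^3$ is $\bA\bB$. \hfill$\blacksquare$
\end{example}

\begin{example}[MDS storage~\cite{matdot}, $k=4$]
The workers store $\bA$ and $\bB$ in an MDS code of dimension $4$ and return their shares. Four replies suffice, but the fusion node must compute the whole product. \hfill$\blacksquare$
\end{example}

At a given threshold, MDS storage takes about half as much space as MatDot storage. If the MDS code is systematic, most of its shares are uncoded, so the workers can multiply them. Only the shares of the stragglers are left for the fusion node.

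\begin{example}[PatchDot codes, $P=6$, $k=5$]
Cut $\bA$ into eight equal column-blocks and $\bB$ into eight equal row-blocks, named so that
\[
\bA\bB=\sum_{i=0}^2\bA_i\bB_i+\sum_{j=1}^5\bG_j\bH_j .
\]
Encode the first sum by a MatDot code with three blocks, whose threshold is $5$. In addition, give $(\bG_j,\bH_j)$ to worker $j\le5$, and give $(\sum_j\bG_j,\sum_j\bH_j)$ to worker $6$. Every worker now holds one quarter of each matrix.

Each worker returns its MatDot product and its additional pair, and worker $j\le5$ also returns $\bG_j\bH_j$. If worker $1$ straggles, the fusion node finds $\bG_1$ and $\bH_1$ by subtraction and multiplies them. \hfill$\blacksquare$
\end{example}

We call the pairs $(\bG_j,\bH_j)$ \emph{patches}. In this example a patch is half of a worker's task. For general $m$, the same gain of two in the threshold needs a patch of only $1/(m-2)$ of a worker's task.

\begin{theorem}\label{thm:patch}
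Let $s\ge1$ and $1\le t\le(m-1)/2$ be integers, and put
\[
k=2m-1-2t,\qquad P=k+s,\qquad u=\Big\lceil\frac{tw}{m-t-1}\Big\rceil .
\]
There is a code for the problem of Section~\ref{sec:problem} that satisfies (S) and achieves recovery threshold $k$. Its master and fusion nodes perform $O(PN^2)$ operations and one matrix product of format at most $\langle N,su,N\rangle$, where
\begin{equation}\label{eq:load}
\frac{su}{w}\le\frac{st}{m-t-1}+\frac{sm}{N}.
\end{equation}
In particular, with straightforward multiplication, (C) holds whenever $st=o(m)$ and $m^2=o(N)$.
\end{theorem}

The condition $m^2=o(N)$ is also needed by MatDot codes, whose fusion node reads $(2m-1)N^2$ symbols. We give the construction and then prove the theorem.

\begin{construction}[PatchDot codes]\label{con:patch}
Let $\mu=m-t$, so that $k=2\mu-1$. Since $t\le\mu-1$, we have $u\le w$.

\textbf{Splitting of input matrices}: Put
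\[
N'=\mu(w-u)+ku=\mu w+(\mu-1)u .
\]
The definition of $u$ gives $N\le N'<N+\mu$. Append $N'-N$ zero columns to $\bA$ and as many zero rows to $\bB$. Cut $\bA$ into column-blocks $\bA_0,\dots,\bA_{\mu-1}$ of width $w-u$ and $\bG_1,\dots,\bG_k$ of width $u$. Cut $\bB$ into the matching row-blocks $\bB_i$ and $\bH_j$. Then
\begin{equation}\label{eq:split}
\bA\bB=\sum_{i=0}^{\mu-1}\bA_i\bB_i+\sum_{j=1}^k\bG_j\bH_j .
\end{equation}

\textbf{Master node (encoding)}: Fix distinct $x_1,\dots,x_P\in\F$, and let $L_1,\dots,L_k$ be the Lagrange basis polynomials for $x_1,\dots,x_k$. Worker $r$ receives the values at $x_r$ of
\begin{align*}
p_\bA(x)&=\sum_{i=0}^{\mu-1}\bA_ix^i, & p_\bB(x)&=\sum_{i=0}^{\mu-1}\bB_ix^{\mu-1-i},\\
p_\bG(x)&=\sum_{j=1}^k\bG_jL_j(x), & p_\bH(x)&=\sum_{j=1}^k\bH_jL_j(x).
\end{align*}

\textbf{Worker nodes}: Worker $r$ returns $p_\bA(x_r)p_\bB(x_r)$, $p_\bG(x_r)$ and $p_\bH(x_r)$. If $r\le k$, it also returns $p_\bG(x_r)p_\bH(x_r)=\bG_r\bH_r$.

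\textbf{Fusion node (decoding)}: Let $S$ be a set of $k$ workers that have replied. The fusion node (i) finds the coefficient of $x^{\mu-1}$ in $p_\bA p_\bB$, (ii) finds $p_\bG(x_j)$ and $p_\bH(x_j)$ for $j\in[k]\setminus S$, and (iii) computes $\sum_{j\in[k]\setminus S}\bG_j\bH_j$. It adds the results of (i) and (iii) to the products $\bG_j\bH_j$ that it received.
\end{construction}

\begin{proof}[Proof of Theorem~\ref{thm:patch}]
A worker receives $N(w-u)+Nu=N^2/m$ symbols from each input, so (S) holds.

The polynomials $p_\bA p_\bB$, $p_\bG$ and $p_\bH$ all have degree at most $k-1$. Hence the $k$ replies determine them, and steps (i) and (ii) are possible. Step (i) gives the first sum in~\eqref{eq:split}. Step (ii) gives $\bG_j$ and $\bH_j$ for every patch whose product is missing. The output is therefore $\bA\bB$.

Since $|S|=k$, we have $|[k]\setminus S|=|S\setminus[k]|\le s$. Step (iii) is thus a single product of inner dimension at most $su$. The bound $u\le tw/(m-t-1)+1$ gives~\eqref{eq:load}. The next subsection shows that all other work at the master and fusion nodes takes $O(PN^2)$ operations.

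With straightforward multiplication, the ratio of their total cost to the cost $\Theta(N^3/m)$ of $\langle N,w,N\rangle$ is $O(st/m+Pm/N)$. If $st=o(m)$, then $P=O(m)$, and the ratio tends to zero when $m^2=o(N)$.
\end{proof}

\subsection{Complexity analyses of PatchDot codes}
\textbf{Encoding/decoding complexity}: Forming one message uses each entry of the padded inputs once. Since $N'\le2N$, encoding takes $O(PN^2)$ operations. Step (i) and the final sum are linear combinations of $O(k)$ matrices of size $N\times N$. Step (ii) takes $O(kuN)=O(N^2)$ operations for each of at most $s$ patches. All Lagrange coefficients involved can be found in $O(Pk^2)=O(PN^2)$ operations.

\textbf{Each worker's computational cost}: The inner dimensions of a worker's products add up to at most $w$. It therefore performs at most $N^3/m$ scalar multiplications, as a MatDot worker does.

\textbf{Communication cost}: The master node sends as much as in MatDot codes. A worker returns at most $2N^2+2N^2/m$ symbols, compared with $N^2$ in MatDot codes.

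\begin{remark}[Faster multiplication]
The gain does not depend on straightforward multiplication. With a square-block algorithm of exponent $\tau$, and $su\le w$, step (iii) costs an $O((su/w)^{\tau-2})$ fraction of the benchmark. The remaining $O(PN^2)$ operations match the encoding cost in~\cite{matdot}.

The gain also survives algorithms of optimal exponent. Let $f(x)$ be the exponent of $\langle N,N^x,N\rangle$. It is convex~\cite{lotti}, with $f(0)=2$ and $f(x)\le2+x$. Let $m=N^{\nu+o(1)}$ with $\nu>0$. Suppose that $f(1-\nu)>2+\nu$, which says that MatDot decoding satisfies (C) with a polynomial margin. This forces $\nu<1/2$. If $st\le m^{1-c}$ for a constant $c>0$, then~\eqref{eq:load} gives $su=O(N^x)$ for some $0<x<1-\nu$. Convexity gives $f(x)<f(1-\nu)$, so (C) holds.
\end{remark}

\subsection{Why PatchDot codes go below the limit in~\cite{entangled}}
The bound $2m-1$ in~\cite{entangled} assumes that the output is a linear combination of the workers' products. Step (iii) is quadratic in the replies, so that bound does not apply. Constraint (C) permits such a step as long as it is small.

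It matters that this step is chosen after the stragglers are known. Suppose that we instead assigned a fixed set of columns of $\bA$ and rows of $\bB$ to the master node, and applied MatDot codes to the rest. Lowering the threshold by $2t$ would then cost $t$ full worker tasks. PatchDot codes pay about $st/m$ of one task.

\section{Tolerating any number of stragglers}\label{sec:corner}
When $s$ is comparable to $m$, too many patches can be lost. A subcubic algorithm offers another saving: among products of equal volume, those closer to a cube are cheaper. We therefore place a square corner of each input in MDS storage.

\begin{theorem}\label{thm:corner}
Let $m^2\le N$, let $1\le t\le m/9$ be an integer, and put $k=2m-1-2t$ and $b=\lceil3N\sqrt{t/m}\,\rceil$. For every $P\ge k$ there is a code for the problem of Section~\ref{sec:problem} that satisfies (S) and achieves recovery threshold $k$. Its master and fusion nodes perform $O(PN^2)$ operations and the two products $\langle b,b,N\rangle$ and $\langle N-b,b,b\rangle$.

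If all nodes use a square-block algorithm of exponent $\tau\in(2,3)$, then (C) holds whenever
\[
t=o\big(m^{(3-\tau)/(\tau-1)}\big)\qquad\text{and}\qquad P=o\big((N/m)^{\tau-2}\big).
\]
\end{theorem}

With Strassen's algorithm this allows $t=\lfloor m^{0.1}\rfloor$. The square exponent is at most $9/4$ over every field~\cite{openai,avz}, so suitable square-block algorithms allow $t=\lfloor m^c\rfloor$ for any $0<c<3/5$.

\begin{construction}[Corner PatchDot codes]
Let $\mu=m-t$.

\textbf{Splitting of input matrices}: Write $\bA=(\bA_{ij})$ and $\bB=(\bB_{ij})$ as $2\times2$ block matrices in which $\bA_{11}$ and $\bB_{11}$ are $b\times b$. Let $\bA_{*2}$ be the last $N-b$ columns of $\bA$, and let $\bB_{2*}$ be the last $N-b$ rows of $\bB$. Then
\begin{equation}\label{eq:corner}
\bA\bB=\bA_{*2}\bB_{2*}+
\begin{bmatrix}\bA_{11}\bB_{11}&\bA_{11}\bB_{12}\\ \bA_{21}\bB_{11}&\bA_{21}\bB_{12}\end{bmatrix}.
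\end{equation}

\textbf{Master node (encoding)}: Encode each of the products $\bA_{*2}\bB_{2*}$ and $\bA_{21}\bB_{12}$ by a MatDot code with $\mu$ blocks. Cut the entries of $\bA_{11}$, and those of $\bB_{11}$, into $k$ equal parts, and encode them by a Reed--Solomon code of length $P$ and dimension $k$. Pad with zeros where needed.

\textbf{Worker nodes}: A worker returns its two MatDot products and its shares of $\bA_{11}$, $\bB_{11}$, $\bA_{21}$ and $\bB_{12}$.

\textbf{Fusion node (decoding)}: From $k$ replies, interpolate the two products and these four blocks. Compute $\bA_{11}[\bB_{11}\ \bB_{12}]$ and $\bA_{21}\bB_{11}$, and assemble~\eqref{eq:corner}.
\end{construction}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
Every polynomial to be interpolated has degree less than $k=2\mu-1$, so decoding succeeds. The number of symbols that a worker receives from either input is
\[
N\Big\lceil\frac{N-b}{\mu}\Big\rceil+(N-b)\Big\lceil\frac b\mu\Big\rceil+\Big\lceil\frac{b^2}k\Big\rceil
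\le\frac{N^2-b^2}{\mu}+\frac{b^2}{k}+2N .
\]
Since $\mu\ge2$, we have $1/\mu-1/k\ge1/(3\mu)$. The right side is therefore at most
\[
\frac{N^2}m+\frac1\mu\Big(\frac{tN^2}m+2N\mu-\frac{b^2}3\Big).
\]
Now $\mu\le m\le N/m$ gives $2N\mu\le2tN^2/m$, while $b^2/3\ge3tN^2/m$. Hence (S) holds.

Encoding takes $O(N^2)$ operations per worker, and the interpolations take $O(kN^2)$ in all. The benchmark costs $\Theta(N^2w^{\tau-2})$, so this work is negligible when $P=o(w^{\tau-2})$. The two products at the fusion node cost $O(Nb^{\tau-1})$. Relative to the benchmark, this is
\[
O\big((t/m)^{(\tau-1)/2}m^{\tau-2}\big)=O\big(t^{(\tau-1)/2}m^{-(3-\tau)/2}\big)=o(1).\qedhere
\]
\end{proof}

\begin{remark}[Rectangular algorithms]
A smaller polynomial gain remains if all nodes use the fastest known rectangular algorithms. By~\cite{uznanski} and~\cite[Theorem~1.2]{avz}, the exponent of $\langle N,N^{1-\nu},N\rangle$ is at most $\omega_\nu=(3-2\nu)^2/(4-4\nu)$ for $0\le\nu\le1/2$. The exponents of $\langle N^x,N^x,N\rangle$ and $\langle N,N^x,N^x\rangle$ are at most $(2+x)^2/4$ for $0<x\le1$.

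Take $m=N^{\nu+o(1)}$ with $0<\nu\le1/7$, and $P=O(m)$. Then $2+\nu<\omega_\nu$. For $t=N^{\eta+o(1)}$, the products at the fusion node have exponent at most $(6-\nu+\eta)^2/16$. This is below $\omega_\nu$ for small $\eta>0$, because
\[
4(3-2\nu)^2-(6-\nu)^2(1-\nu)=3\nu^2+\nu^3>0 .
\]
This compares the running times of particular algorithms. It is not a lower bound on the workers' task.
\end{remark}

\section{Trade-off between fusion work and recovery threshold}\label{sec:limits}
We now ask how much nonlinear work a threshold below $2m-1$ requires. In this section $\F$ is infinite. A scheme over a finite field is covered, by passing to the algebraic closure, whenever its correctness is a formal identity. This is the case for Polynomial, MatDot and PatchDot codes.

\begin{definition}[Algebraic scheme]
The master node runs a straight-line program, with operations $+,-,\times,/$, on the entries of $\bA$ and $\bB$. It sends at most $2N^2/m$ of its values to each worker, and each value may depend on both inputs. A worker returns any finite list of rational functions of its message. For each set $S$ of $k$ workers, the fusion node runs a straight-line program on the replies from $S$ and on all values of the master node. No denominator vanishes identically as a function of the inputs, and the output equals $\bA\bB$ as a rational function.
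\end{definition}

We measure the nonlinear work of the master and fusion nodes in two ways. Affine operations are free in both.

\begin{definition}[Nonscalar cost and load]
The \emph{nonscalar cost} $C$ is the maximum over $S$ of the total number of non-affine multiplications and divisions at these two nodes.

The \emph{load} is at most $\epsilon$ if, for every $S$, all their non-affine work can be arranged into calls, each applying an arbitrary rational map to a list of available values, so that the lists have total length at most $2\epsilon N^2/m$.
\end{definition}

The load compares the data processed nonlinearly with the storage of one worker. A product $\langle N,v,N\rangle$ is one call with $2Nv$ arguments, so Construction~\ref{con:patch} has load at most $su/w$.

\begin{theorem}\label{thm:load}
If an algebraic scheme with $P$ workers achieves recovery threshold $k$ with load at most $\epsilon$, then for every integer $1\le d\le P-k$,
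\[
k+d+\epsilon\Big\lceil\frac{k+d}{d}\Big\rceil\ge2m .
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
For algebraic schemes, write $s=P-k\ge1$ and $\Delta=2m-1-k$.
\begin{enumerate}
\item[(i)] If $\Delta\ge1$, the load is at least $\Delta\min\{s,\Delta+1\}/(8m)$. If also $P\le2m$ and $m^2=o(N)$, then load $o(1)$ is achievable if and only if $s\Delta=o(m)$, and in that case the least load is $\Theta(s\Delta/m)$.
\item[(ii)] If $\Delta=2t$, $s=o(t)$, $t=o(m)$ and $m^2=o(N)$, the least load is $(1+o(1))st/m$.
\item[(iii)] If $s=1$, load at most $\epsilon$ forces $k\ge2m/(1+\epsilon)-1$. For $0\le\epsilon\le1$, some $k\le2m/(1+\epsilon)+2$ is achievable with $s=1$ and load at most $\epsilon+m/N$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) After discarding workers we may assume $P\le2m$, that is, $s\le\Delta+1$. Take $d=\lceil s/2\rceil$. Then $2m-k-d\ge\Delta/2$, and
\[
\lceil(k+d)/d\rceil\le(k+2d-1)/d\le4m/s .
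\]
Theorem~\ref{thm:load} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:patch} with $t=\lceil\Delta/2\rceil$ and at most $s+1$ stragglers.

(ii) Taking $d=s$ gives $\epsilon\ge(2t+1-s)/\lceil P/s\rceil=(1-o(1))st/m$. This matches~\eqref{eq:load}.

(iii) Take $d=1$ for the lower bound. For the upper bound, take $t=\lfloor\epsilon(m-1)/(1+\epsilon)\rfloor$ in Theorem~\ref{thm:patch}, so that $t/(m-t-1)\le\epsilon$. Use MatDot codes if $t=0$.
\end{proof}

A scheme can have large load and still be cheap, as the corner construction shows. The next theorem bounds the number of multiplications directly. The \emph{rank} $R(Y)$ of a bilinear map $Y$ is the least number of terms in an expression $Y(x,y)=\sum_if_i(x)g_i(y)z_i$ with linear forms $f_i,g_i$ and vectors $z_i$. Let $R_N$ be the rank of $\langle N,N,N\rangle$. The whole product can be computed with $R_N$ nonscalar multiplications, and $R_N\ge N^\omega$, where $\omega$ is the exponent of matrix multiplication~\cite{bcs}.

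\begin{theorem}\label{thm:rank}
For every $0<\sigma<1$ there is a constant $c(\sigma)>0$ such that every algebraic scheme with
\[
\sigma m\ge1,\qquad P-k\ge\sigma m,\qquad k\le(2-2\sigma)m
\]
has nonscalar cost $C\ge c(\sigma)R_N$. In particular, if $k<P$ and $k\le2m-2$, then $C\ge c(1/m)R_N$.
\end{theorem}

Thus, if (C) is measured in nonscalar multiplications, $2m-1$ is the optimal threshold of algebraic schemes for fixed $m$ and $P\ge2m-1$. For growing $m$, the leading term $2m$ is optimal whenever $\Omega(m)$ stragglers must be tolerated.

The proofs need three lemmas. Put $\cX=\F^{N\times N}\times\F^{N\times N}$, and define
\begin{equation}\label{eq:beta}
\beta\big((\bA,\bB),(\bA',\bB')\big)=\bA\bB'+\bA'\bB .
\end{equation}

\begin{lemma}\label{lem:taylor}
For every algebraic scheme there are linear maps $\phi_r:\cX\to W_r$, with $\dim W_r\le2N^2/m$, such that for every set $S$ of $k$ workers
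\begin{equation}\label{eq:identity}
\beta(x,y)=\sum_{r\in S}X^S_r(\phi_rx,\phi_ry)+\Lambda^S(x,y)
\end{equation}
for some bilinear maps $X^S_r$ and $\Lambda^S$. Each of the following can be arranged.
\begin{enumerate}
\item[(a)] $R(\Lambda^S)\le2C$.
\item[(b)] If the load is at most $\epsilon$, then $\Lambda^S(x,y)$ is a bilinear function of $\psi^Sx$ and $\psi^Sy$, where $\psi^S$ is a linear map into a space of dimension at most $2\epsilon N^2/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $z\in\cX$ at which none of the finitely many denominators vanishes. Expand each value at $z+h$ as a power series $v^{(0)}+v^{(1)}+v^{(2)}+\cdots$, where $v^{(i)}$ is homogeneous of degree $i$ in $h$. If a rational map $f$ is applied to a list $v$, the quadratic part of the result is
\[
f'(v^{(0)})\,v^{(2)}+Q_f(v^{(1)}),
\]
where $Q_f$ is the quadratic part of $f$ at $v^{(0)}$. The inputs have no quadratic part. By induction, the quadratic part of every value is a linear combination of the coordinates of the terms $Q_f(v^{(1)})$ from the non-affine steps on which it depends.

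Let $\phi_r$ be the linear part of the message to worker $r$. The quadratic part of the output is $h_\bA h_\bB$, where $h=(h_\bA,h_\bB)$. It is therefore a sum of quadratic functions of the $\phi_rh$, $r\in S$, and of terms from the master and fusion nodes. Replacing each quadratic map $Q$ by $Q(x+y)-Q(x)-Q(y)$ gives~\eqref{eq:identity}.

For (a), treat each non-affine operation as one step. At a point $(a,b)$, multiplication has quadratic part $h_1h_2$, and division has quadratic part $h_2(ah_2/b^3-h_1/b^2)$. Each is a product of two linear forms, so it adds at most $2$ to the rank of $\Lambda^S$. For (b), treat each call as one step, and let $\psi^S$ list the linear parts of all arguments.
\end{proof}

The second lemma is the main step. Suppose that any one block of storage can be spared, although the total storage is less than twice the input. Then the map being computed has low rank on a large pair of subspaces.

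\begin{lemma}\label{lem:key}
For $g\ge2$ and $0<\gamma\le1$ there is a constant $K(g,\gamma)$, nondecreasing in $g$, with the following property. Let $\beta$ be any bilinear map on $\cX\times\cX$, where $\cX$ is any space of dimension $n\ge1$. Let $\phi_r:\cX\to W_r$, $r\in[g]$, be linear maps with $\sum_r\dim W_r\le(2-\gamma)n$. Suppose that for every $j\in[g]$ there are bilinear maps $X^j_r$ and $\Lambda^j$ with
\[
\beta(x,y)=\sum_{r\ne j}X^j_r(\phi_rx,\phi_ry)+\Lambda^j(x,y),\qquad R(\Lambda^j)\le\kappa .
\]
Then there are subspaces $E,F\subseteq\cX$ with
\[
\dim E+\dim F\ge(1+\gamma/8)n\qquad\text{and}\qquad R(\beta|_{E\times F})\le K(g,\gamma)\,\kappa .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

\begin{lemma}\label{lem:robust}
Let $U,V\subseteq\F^{N\times N}$ be subspaces with $\dim U+\dim V\ge(1+\zeta)N^2$, where $\zeta>0$. Then matrix multiplication restricted to $U\times V$ has rank at least $R_N/\lceil4/\zeta\rceil^3$.
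\end{lemma}
\begin{proof}See Appendix~\ref{app:robust}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:load}]
Let $n=2N^2$. Divide $k+d$ of the workers into $g=\lceil(k+d)/d\rceil\ge2$ groups of size at most $d$. For each $j\in[g]$, choose a set $S_j$ of $k$ of these workers that avoids group $j$, and apply Lemma~\ref{lem:taylor}(b).

Form $2g$ linear maps on $\cX$. For each group, take the combined map $\phi_r$ of its members, and add the $g$ maps $\psi^{S_j}$. The identity~\eqref{eq:identity} for $S_j$ expresses $\beta$ through these maps with no remainder. It uses neither group $j$ nor any $\psi^{S_i}$ with $i\ne j$. Since $g\ge2$, each of the $2g$ maps is omitted by some identity.

Their target spaces have total dimension at most $(k+d+\epsilon g)n/m$. If this were less than $2n$, Lemma~\ref{lem:key} with $\kappa=0$ would give subspaces with $\dim E+\dim F>n$ and $\beta|_{E\times F}=0$. This is impossible, because the trace of~\eqref{eq:beta} is a nondegenerate bilinear form on $\cX$.
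\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Put $d=\lfloor\sigma m\rfloor\ge\sigma m/2$. Then $1\le d\le P-k$ and $k+d\le(2-\sigma)m$. Form the groups and the sets $S_j$ as above. There are at most $\lceil4/\sigma\rceil$ groups. Let $K=K(\lceil4/\sigma\rceil,\sigma)$.

Use Lemma~\ref{lem:taylor}(a), and apply Lemma~\ref{lem:key} to the group maps with $\gamma=\sigma$ and $\kappa=2C$. We obtain $E,F\subseteq\cX$ with
\[
\dim E+\dim F\ge2(1+\sigma/8)N^2,\qquad R(\beta|_{E\times F})\le2KC .
\]
Let $E_1=\{\bA:(\bA,0)\in E\}$, and let $E_2$ be the projection of $E$ to the second component. Then $\dim E=\dim E_1+\dim E_2$. Define $F_1$ and $F_2$ in the same way.

By~\eqref{eq:beta}, matrix multiplication has rank at most $2KC$ on $E_1\times F_2$ and on $F_1\times E_2$. In one of these two pairs the dimensions add up to at least $(1+\sigma/8)N^2$. Lemma~\ref{lem:robust} gives $2KC\ge R_N/\lceil32/\sigma\rceil^3$. The last assertion of the theorem is the case $\sigma=1/m$.
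\end{proof}

\section{Discussion and Future Work}
The threshold $2m-1$ can be lowered under the constraints of~\cite{matdot} when $m$ grows. A vanishing fraction of one worker's task is enough for this, provided it is chosen after a small set of stragglers is known. Three questions remain open.
\begin{itemize}
\item For $P>2m$, load $o(1)$ is achievable when $s\Delta=o(m)$, but Corollary~\ref{cor:tight} only shows that $\Delta^2=o(m)$ is necessary. Which condition is the right one?
\item With $o(m)$ stragglers, a threshold $(2-\Omega(1))m$ needs load $\Omega(1)$. Does it also need nonscalar cost comparable to that of a worker?
\item Our converses do not cover schemes over finite fields whose correctness is not a formal identity, such as schemes that manipulate the digits of their inputs. Can these improve on $2m-1$ for square matrices and fixed $m$?
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
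We use three elementary properties of rank. It is subadditive, it does not increase under composition with linear maps, and
\begin{equation}\label{eq:subadd}
R(Y|_{(E+E')\times F})\le R(Y|_{E\times F})+R(Y|_{E'\times F}),
\end{equation}
with the same bound in the second argument. To see~\eqref{eq:subadd}, write $E+E'$ as the direct sum of $E$ and a subspace of $E'$.

We build a chain of pairs of subspaces on which all the given decompositions have low rank. We improve the chain by local moves until none gains much, and then count dimensions.

\textbf{Chains.} Let $W=\bigoplus_rW_r$, with projections $\pi_r$. Let $\phi=(\phi_r)_r:\cX\to W$ and $\cC=\phi(\cX)$. Put $X^j_j=0$, and define
\[
X^j(x,y)=\sum_rX^j_r(\pi_rx,\pi_ry)\qquad(x,y\in W).
\]
Subtracting two of the given identities, and composing with a linear right inverse of $\phi:\cX\to\cC$, gives
\begin{equation}\label{eq:relation}
R\big((X^j-X^r)|_{\cC\times\cC}\big)\le2\kappa\qquad(j,r\in[g]).
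\end{equation}

Call a subspace of $W$ \emph{split} if it is a direct sum of subspaces of the $W_r$. The \emph{cost} of a pair $(E,F)$ of subspaces of $W$ is $\max_jR(X^j|_{E\times F})$. A \emph{chain} consists of split subspaces
\[
0=E_0\subseteq E_1\subseteq\dots\subseteq E_{M+1}=W,\qquad
W=F_0\supseteq F_1\supseteq\dots\supseteq F_{M+1}=0,
\]
where $M$ is chosen below. Its cost is the largest cost of a pair $(E_i,F_i)$. Put $e_i=\dim(\cC\cap E_i)$ and $f_i=\dim(\cC\cap F_i)$. For $0\le i\le M$, put
\begin{align*}
a_i&=e_{i+1}-e_i, & u_i&=\dim E_{i+1}-\dim E_i,\\
b_i&=f_i-f_{i+1}, & v_i&=\dim F_i-\dim F_{i+1}.
\end{align*}

\textbf{An intermediate pair.} Suppose that a chain has cost at most $T$, and fix $0\le i\le M$. We claim that there is a pair $(E'',F'')$ of split subspaces, of cost at most $g(4T+2\kappa)$, such that
\begin{equation}\label{eq:between}
\begin{aligned}
E_i&\subseteq E''\subseteq E_{i+1}, &\qquad \dim E''&=\dim E_i+a_i,\\
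F_{i+1}&\subseteq F''\subseteq F_i, & \dim F''&=\dim F_{i+1}+b_i .
\end{aligned}
\end{equation}
The subspaces
\[
E'=E_i+(\cC\cap E_{i+1}),\qquad F'=F_{i+1}+(\cC\cap F_i)
\]
have these inclusions and dimensions, but need not be split. Apply~\eqref{eq:subadd} to break $E'\times F'$ into the three pieces
\[
E_i\times F',\qquad(\cC\cap E_{i+1})\times F_{i+1},\qquad(\cC\cap E_{i+1})\times(\cC\cap F_i).
\]
They lie in $E_i\times F_i$, $E_{i+1}\times F_{i+1}$ and $\cC\times\cC$, respectively. With~\eqref{eq:relation}, this gives
\begin{equation}\label{eq:three}
R\big((X^j-X^r)|_{E'\times F'}\big)\le4T+2\kappa\qquad(j,r\in[g]).
\end{equation}

Now let $E''=\bigoplus_rE''_r$ and $F''=\bigoplus_rF''_r$, where
\[
E''_r=\pi_r\big(E'\cap(W_1\oplus\dots\oplus W_r)\big),\qquad
F''_r=\pi_r\big(F'\cap(W_r\oplus\dots\oplus W_g)\big).
\]
Each of these two operations preserves dimensions and inclusions and fixes split subspaces. Hence~\eqref{eq:between} holds.

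If $x\in W_1\oplus\dots\oplus W_r$ and $y\in W_r\oplus\dots\oplus W_g$, then only block $r$ can be nonzero in both. Since $X^r_r=0$, we get
\[
(X^j-X^r)(x,y)=X^j_r(\pi_rx,\pi_ry).
\]
Choose linear lifts from $E''_r$ and $F''_r$ to the two intersections that define them. By~\eqref{eq:three}, $X^j_r$ has rank at most $4T+2\kappa$ on $E''_r\times F''_r$. Summing over $r$ proves the claim.

\textbf{Improving the chain.} Let $1/2=\theta_1<\dots<\theta_M=2$ be a geometric progression. Choose $M=M(\gamma)$ so large that $2\sqrt{\theta_i/\theta_{i+1}}\ge2-\gamma/2$. Put $\theta_0=0$ and $1/\theta_{M+1}=0$. Then
\begin{equation}\label{eq:theta}
\theta_i+1/\theta_{i+1}\ge2-\gamma/2\qquad(0\le i\le M).
\end{equation}
For $i=0$ and $i=M$ the left side equals $2$, and otherwise this is the inequality of arithmetic and geometric means.

The \emph{score} of a chain is $\sum_{i=1}^M(\theta_i\dim E_i+\dim F_i)$. It lies in $[0,6Mn]$, because $\dim W\le2n$. By~\eqref{eq:between}, each of the following moves gives a new chain.
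\begin{itemize}
\item For $i\ge1$, replace $(E_i,F_i)$ by $(E'',F'')$. The score changes by $\theta_ia_i+b_i-v_i$.
\item For $i\le M-1$, replace $(E_{i+1},F_{i+1})$ by $(E'',F'')$. The score changes by $\theta_{i+1}(a_i-u_i)+b_i$.
\end{itemize}

Put $\delta=\gamma/(6M)$. Start from the chain with $(E_i,F_i)=(0,W)$ for all $i\le M$, which has cost zero. Make moves as long as one of them raises the score by more than $\delta n$. There are at most $36M^2/\gamma$ moves. By the claim and induction, the cost after $q$ moves is at most $(6g)^q\kappa$. The final chain therefore has cost at most $(K-1)\kappa$, where
\[
K=K(g,\gamma)=(6g)^{36M^2/\gamma}+1 .
\]
Since no further move is available, this chain satisfies
\begin{align*}
v_i&\ge\theta_ia_i+b_i-\delta n &&(1\le i\le M),\\
u_i&\ge a_i+b_i/\theta_{i+1}-2\delta n &&(0\le i\le M-1).
\end{align*}
Also $v_0\ge b_0$ and $u_M\ge a_M$, by~\eqref{eq:between}. Put $n_0=\dim\cC$. We have $\sum_ia_i=\sum_ib_i=n_0$ and $\sum_iu_i=\sum_iv_i=\dim W$. Adding all these inequalities gives
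\begin{equation}\label{eq:sum}
2\dim W\ge2n_0+\sum_{i=0}^M\theta_ia_i+\sum_{i=0}^M\frac{b_i}{\theta_{i+1}}-\frac{\gamma n}2 .
\end{equation}

\textbf{Counting dimensions.} For each $i$, the map $\beta$ has rank at most $K\kappa$ on $\phi^{-1}(E_i)\times\phi^{-1}(F_i)$. Put $\zeta=\gamma/8$. Suppose, for a contradiction, that in each of these pairs the dimensions add up to less than $(1+\zeta)n$. This means that
\[
e_i+f_i+2(n-n_0)<(1+\zeta)n\qquad(0\le i\le M).
\]
The case $i=0$ gives $n_0>(1-\zeta)n$. For every $i$ we also get $n_0-e_i\ge f_i-\zeta n$. Summation by parts, with $\theta_M=2$, yields
\begin{align*}
\sum_{i=0}^M\theta_ia_i
&=\sum_{i=1}^M(\theta_i-\theta_{i-1})(n_0-e_i)\\
&\ge\sum_{i=1}^M(\theta_i-\theta_{i-1})f_i-2\zeta n
=\sum_{i=0}^M\theta_ib_i-2\zeta n .
\end{align*}
Substituting this in~\eqref{eq:sum} and using~\eqref{eq:theta}, we obtain
\[
2\dim W\ge\Big(4-\frac\gamma2\Big)n_0-2\zeta n-\frac{\gamma n}2
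\ge(4-\gamma-6\zeta)n=\Big(4-\frac{7\gamma}4\Big)n .
\]
This contradicts $\dim W\le(2-\gamma)n$. Hence one of the pairs $(\phi^{-1}(E_i),\phi^{-1}(F_i))$ has the required properties. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:robust}}\label{app:robust}
Put $q=\lceil4/\zeta\rceil$. We first prove the following claim. For every subspace $U'\subseteq\F^{N\times N}$ there are matrices $\bM_1,\dots,\bM_q\in\F^{N\times N}$ and a set $J\subseteq[N]$ with
\[
|J|\ge\frac{\dim U'}N-\frac Nq,
\]
such that the columns indexed by $J$ of a matrix in $\sum_i\bM_iU'$ can be prescribed arbitrarily.

Let $U'_j\subseteq\F^N$ consist of the $j$-th columns of those matrices in $U'$ whose first $j-1$ columns vanish. Then $\sum_j\dim U'_j=\dim U'$. Let $J=\{j:\dim U'_j\ge N/q\}$, so that $\dim U'\le N|J|+N^2/q$.

For each $j\in J$, the condition $\sum_i\bM_iU'_j=\F^N$ defines a nonempty Zariski-open set of tuples $(\bM_1,\dots,\bM_q)$. Since $\F$ is infinite, one tuple satisfies all these conditions. For $j\in J$, the space $\sum_i\bM_iU'$ then contains matrices with any given $j$-th column and with all earlier columns zero. Fixing the columns in $J$ in increasing order proves the claim.

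Apply the transpose of the claim to $V$. This gives a space $V^+=\sum_iV\bM'_i$ in which the rows indexed by some set $J$ can be prescribed, where $|J|\ge\dim V/N-N/q$. Let $U'$ consist of the matrices in $U$ that vanish outside the columns in $J$. Then
\[
\dim U'\ge\dim U+N|J|-N^2\ge(\zeta-1/q)N^2 .
\]
Now apply the claim to $U'$. The matrices in $U^+=\sum_i\bM_iU'$ still vanish outside the columns in $J$. Their columns in some set $J'\subseteq J$ can be prescribed, where $|J'|\ge(\zeta-2/q)N\ge\zeta N/2$.

Let $\rho$ be the rank of multiplication on $U\times V$. Since $(\bM\bA)(\bB\bM')=\bM(\bA\bB)\bM'$, its rank on each $\bM_iU'\times V\bM'_j$ is at most $\rho$. By~\eqref{eq:subadd}, its rank on $U^+\times V^+$ is at most $q^2\rho$.

Let $\bG$ be any $N\times|J'|$ matrix and $\bH$ any $|J'|\times N$ matrix. Choose $\bA\in U^+$, linearly in $\bG$, whose columns in $J'$ form $\bG$. Choose $\bB\in V^+$, linearly in $\bH$, whose rows in $J'$ form $\bH$ and whose rows in $J\setminus J'$ vanish. Then $\bA\bB=\bG\bH$. Hence $\langle N,|J'|,N\rangle$ has rank at most $q^2\rho$. A square product is a sum of $\lceil N/|J'|\rceil\le q$ such products, so $R_N\le q^3\rho$. \hfill$\blacksquare$

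\end{document}
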